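# Semiparametric regression model selection with unrestricted knots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint choice of the explanatory variables, the number of knots and the positions of the knots in a partial linear model fitted with splines of fixed degree $m\ge1$. Shi and Tsai (1999) proved that AIC and AICC are asymptotically efficient when the candidate knot sets satisfy a summability condition and the errors have twelve moments. We show that a presmoothed form of $C_p$ is efficient on every candidate family, including the family of all knot sets. We assume three error moments, a regular design, and a moderate number of covariates that are not confounded with the spline variable. The nonparametric component must have a nonzero, square integrable derivative of order $m+1$.

For Hölder smoothness $s$ between one and the order of the presmoother, and $p$ such covariates, the excess risk over the best of all knot sets is $O_p(n^{-2s/(2s+1)}+p/n)$, however the design points are spaced. For normal errors and an equally spaced design we prove two converses. No rule improves the first term of this rate uniformly, and no rule is efficient for all functions whose $m$th derivative has a prescribed modulus of continuity weaker than Lipschitz.

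*Keywords:* AICC; Asymptotic efficiency; Free-knot spline; Minimax regret; Partial linear model

## 1. Introduction

Fitting a regression model usually involves a choice among competing candidates. When none of them is exactly true, a selection rule is judged by comparing the risk of its choice with the smallest risk available. The rule is asymptotically efficient if the ratio tends to one. Shibata (1981), Li (1987) and Shao (1997) established this property for AIC, $C_p$ and related criteria, and Hurvich and Tsai (1995) studied the rate of convergence of the ratio.

For semiparametric regression, Shi and Tsai (1999, Theorem 1) proved efficiency for the simultaneous selection of variables and spline knots. They assumed twelve error moments and $\sum N(\lambda_2)^{-3}<\infty$, where the sum runs over the candidate knot sets and $N(\lambda_2)$ is the spline dimension. This allows roughly $N^2$ knot sets of dimension $N$. It excludes a free search over knot positions.

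Later work has treated heavier tails and larger families. Baraud (2000) obtained risk bounds under weak moment conditions. For normal errors, Birgé and Massart (2007) and Baraud et al. (2009) handled very large families, but for a free search over break points their bounds exceed the optimal risk by a factor of order $\log n$. Donoho and Johnstone (1994) came within a factor $\log^2n$ of the variable-knot oracle. They also showed that a logarithmic loss is unavoidable in subset selection when the mean is arbitrary; Peng (2025) gives a recent counterpart for model averaging.

Under smoothness assumptions, Barrow and Smith (1978) and Agarwal and Studden (1980) described the asymptotically best knots for a known function. Mammen and van de Geer (1997) obtained optimal rates with data-dependent knots, and Kogure (1987) studied asymptotically optimal variable cells for histograms. We know of no earlier result that attains the risk of the best of all knot sets with constant one, or that determines the order of the remainder.

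In this paper we do both. We apply a $C_p$-type criterion to a pilot fit of higher order (Section 2). This device is not new: see the double smoothing of Härdle et al. (1992) and the preconditioning of Paul et al. (2008). For smooth functions and regular designs we show that it removes every restriction on the candidate family, and we bound its excess risk by an argument that needs no regularity of the design (Section 3). We then show that AICC itself fails with unrestricted knots, that extra smoothness is necessary, and that our bound has the optimal order (Section 4). Section 5 contains closing comments, and the proofs are in the appendices.

## 2. Model selection with unrestricted knots

### 2.1. The true model

The observations satisfy

$$Y=\mu+\varepsilon,\qquad \mu=X\beta_0+h_0. \tag{2.1}$$

Here $X$ is the nonrandom $n\times p$ matrix of all available variables, and some entries of $\beta_0$ may vanish. The number $p\ge0$ may depend on $n$. The design points $T_1,\dots,T_n\in[0,1]$ are nonrandom and may be tied. The intercept is absorbed into $h_0$.

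We identify a function $g$ with the vector $(g(T_1),\dots,g(T_n))'$ and write $\mathcal F$ for the space of such vectors. The Euclidean norm is $\|\cdot\|$. An interval $J$ has length $|J|$ and contains $n(J)$ design points.

### 2.2. The spline approximation to the nonparametric component

Fix the degree $m\ge1$, and put

$$r=m+1,\qquad \kappa=\kappa_n=n^{1/(2r+1)}.$$

A knot set $\lambda_2$ is any finite subset of $(0,1)$. Its spline space is spanned by $1,t,\dots,t^m$ and $(t-u)_+^m$, $u\in\lambda_2$.

For distinct $u_1,\dots,u_r$, the polynomials $(t-u_j)^m$ span all polynomials of degree at most $m$. Thus $r$ knots between two neighbouring design points allow us to add any such polynomial to the right of that gap, without changing the spline to its left. In particular,

$$\text{every interval indicator }1_J\text{ agrees on the design with a spline having at most }2r\text{ knots.} \tag{2.2}$$

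### 2.3. The approximating family

A model $\lambda=(\lambda_1,\lambda_2)$ consists of a set of columns of $X$ and a knot set. Let $H(\lambda)$ be the orthogonal projection onto its column space, and let $d(\lambda)$ be its rank. Deleting redundant truncated powers leaves $H(\lambda)$ unchanged, so in proofs we may suppose that there are at most $d(\lambda)$ knots.

Write $\bar\Lambda$ for the set of all models. A candidate family is any nonempty $\Lambda\subset\bar\Lambda$, possibly depending on $n$. We call it *complete* if it has the form $\Lambda_1\times\{\text{all knot sets}\}$ and $\Lambda_1$ contains the full set of columns.

The loss and risk are those of Shi and Tsai:

$$nU_n(\lambda)=\|H(\lambda)Y-\mu\|^2,\qquad nL_n(\lambda)=\|(I-H(\lambda))\mu\|^2+\sigma_0^2d(\lambda),$$

where $\sigma_0^2$ is the error variance. Put $L_n^*=\inf_{\lambda\in\Lambda}L_n(\lambda)$.

### 2.4. The pilot fit and the presmoothed criterion

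Fix an integer $D>r$. On $\mathcal F$ consider the quadratic form

$$\Omega(v)=\min\Big\{\int_0^1(g^{(D)})^2:\ g(T_i)=v_i\text{ for all }i\Big\}.$$

Its eigenvectors form the basis of Demmler and Reinsch (1975). For an integer $N\ge1$, let $V_N$ be the span of those with eigenvalue at most $N^{2D}/n$. Let $P_N$ and $\bar P_N$ be the projections onto $V_N$ and $\operatorname{col}(X)+V_N$.

Among the powers of two not exceeding $n^{1/3}$, let $\hat N$ minimize

$$\|(I-\bar P_N)Y\|^2(1+16DN/n).$$

Set $\tilde\mu=\bar P_{\hat N}Y$ and $\tilde\sigma^2=\|Y-\tilde\mu\|^2/n$. The presmoothed $C_p$ criterion is

$$\mathrm{PCP}(\lambda)=\|(I-H(\lambda))\tilde\mu\|^2+\tilde\sigma^2d(\lambda). \tag{2.3}$$

### 2.5. Selection procedure

Since an infimum over knot positions need not be attained, we choose $\hat\lambda\in\Lambda$ to minimize (2.3) to within $1/n$. For a given family, the choice is a measurable function of $(\tilde\mu,\tilde\sigma^2)$. The selected model is then fitted to $Y$ by least squares. The procedure uses neither the error variance nor the smoothness of $h_0$.

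## 3. The optimality of the selection

We use the following conditions. Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

**Assumption 1.** The errors are iid from a fixed distribution with mean zero, variance $\sigma_0^2>0$ and $E|\varepsilon_1|^3<\infty$.

**Assumption 2.** We have $p\le n^{1/3}$. For large $n$, $\|X\gamma-g\|\ge c\|X\gamma\|$ for every $\gamma$ and every step function $g$ with at most $\sqrt n$ pieces.

**Assumption 3.** For large $n$, $cn|J|\le n(J)\le Cn|J|$ for every interval $J\subset[0,1]$ with $|J|\ge1/\kappa$.

Assumption 2 separates the two components of (2.1) and is void when $p=0$. For example, it holds almost surely if $p$ is fixed and $x_i=\vartheta(T_i)+u_i$, with $\vartheta$ bounded and the $u_i$ iid centred nonsingular normal vectors. This follows from a chi-square tail bound and a union bound over the at most $n^{\sqrt n}$ spaces of step functions. Assumption 3 holds for equally spaced points, and almost surely for a sample from a density bounded away from zero and infinity.

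**Theorem 1.** *Suppose that Assumptions 1–3 hold and $p=o(\kappa)$. Let $h_0$ be a fixed function, not a polynomial of degree at most $m$, such that $h_0^{(m)}$ is absolutely continuous with square integrable derivative.*

(1) *We have*

$$\sup_{\lambda\in\bar\Lambda}\left|\frac{\mathrm{PCP}(\lambda)}{nL_n(\lambda)}-1\right|=o_p(1). \tag{3.1}$$

*Consequently, for every candidate family, even one that depends on the data,*

$$L_n(\hat\lambda)/L_n^*-1=o_p(1).$$

(2) *If the errors are normal and the family is nonrandom, then also $U_n(\hat\lambda)/L_n^*-1=o_p(1)$.*

**Proof.** See Appendix D.

The number of candidates, their dimensions and the spacing of their knots are all unrestricted. The family need not contain a correct model for the parametric part.

With normal errors, a different pilot allows kinks and jumps. Let $\mathcal H$ consist of the functions $h_1+h_2$ with the following properties. The function $h_2$ is a piecewise polynomial of degree at most $m$ with finitely many pieces, possibly discontinuous. The $m$th distributional derivative of $h_1$ has bounded variation, and the measure $dh_1^{(m)}$ has a nonzero absolutely continuous part. The functions in Theorem 1 belong to $\mathcal H$.

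**Corollary 1.** *Suppose that the errors are normal, Assumptions 2 and 3 hold, and $p=o(\kappa)$. With the piecewise polynomial pilot defined in Appendix D, part (1) of Theorem 1 holds for every fixed $h_0\in\mathcal H$.*

**Proof.** See Appendix D.

We turn to the size of the excess risk. Comparing PCP with $nL_n$ by the triangle inequality leaves a cross term of order $\|\tilde\mu-\mu\|(nL_n^*)^{1/2}$, which is too large. In a complete family the cross term is much smaller, because the residual of an optimal model has little correlation with anything that can be added cheaply to the model. To express this, define a norm on $\mathcal F$ by

$$\|g\|_*=\inf\Big\{\sum_j|a_j|\sqrt{n(J_j)}:\ g=\sum_ja_j1_{J_j}\text{ on the design}\Big\},$$

where the $J_j$ are intervals.

**Lemma.** *Let $\Lambda$ be complete. In (2.3), take any $\tilde\sigma^2\ge0$ and any $\tilde\mu$ such that $\Delta=\tilde\mu-\mu=X\gamma+g$ with $g\in\mathcal F$. Let $\lambda^*$ minimize $nL_n$ to within $1/n$, and put $\bar\sigma=\max(\sigma_0,\tilde\sigma,1)$. Then*

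$$\begin{aligned}
nL_n(\hat\lambda)-nL_n(\lambda^*)\le{}&2\|\Delta\|^2+4\bar\sigma\big\{\sqrt{2r+1}\,\|g\|_*+\sqrt{p+1}\,\|X\gamma\|\big\}\\
&+|\tilde\sigma^2-\sigma_0^2|\,|d(\hat\lambda)-d(\lambda^*)|+1/n .
\end{aligned}\tag{3.2}$$

**Proof.** See Appendix E.

Bounds on residual sums over intervals are familiar from Davies and Kovac (2001) and from jump-penalized least squares (Boysen et al., 2009). Here they are applied to the residual of the oracle as well as to that of the selected model.

For $s\ge1$ put $\ell=\lceil s\rceil-1$. Let $\mathcal C^s(M)$ be the class of functions with $\sup|h|\le M$ and $|h^{(\ell)}(t)-h^{(\ell)}(u)|\le M|t-u|^{s-\ell}$. We return to the pilot of Section 2.4.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $\Lambda$ is complete, and $1\le s\le D$. Then, uniformly over $\beta_0$ and $h_0\in\mathcal C^s(M)$,*

$$L_n(\hat\lambda)=L_n^*+O_p\big(n^{-2s/(2s+1)}+p/n\big). \tag{3.3}$$

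**Proof.** See Appendix E.

Assumption 3 is not needed here. For $s>r$, the remainder keeps improving with $s$, although the order of the optimal risk on a regular design does not.

**Corollary 2.** *In Theorem 2, suppose also that Assumption 3 holds, $p$ is bounded, $s>r$, and $h_0$ is fixed and is not a polynomial of degree at most $m$. Then*

$$L_n(\hat\lambda)/L_n^*-1=O_p\big(n^{1/(2s+1)-1/(2r+1)}\big).$$

**Proof.** Divide (3.3) by $L_n^*$ and use (C.1) of Appendix C.

The triangle inequality would give only the square root of this rate.

## 4. The limits of efficient selection

Throughout this section $p=0$, $T_i=i/n$, and the errors are standard normal. We first explain why the criterion has to change. Up to constants, AIC and AICC add the penalties $2(d+1)$ and $2n(d+1)/(n-d-2)$ to $n\log\|(I-H)Y\|^2$. The next result is a spline version of the overfitting phenomenon studied by Birgé and Massart (2007).

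**Proposition.** *Let $h_0$ be bounded, and let $\Lambda=\{\lambda:d(\lambda)\le d_n\}$, where $r\le d_n=o(n)$. With probability tending to one, every model that minimizes AIC or AICC to within one has dimension greater than $d_n-2r$. If $h_0^{(m)}$ is Lipschitz and $d_n/\kappa\to\infty$, the ratio of its risk to $L_n^*$ tends to infinity in probability.*

**Proof.** See Appendix F.

The following bounds apply to all selection rules $\check\lambda=\check\lambda_n(Y)$.

**Theorem 3.** *Let $\Lambda$ contain all knot sets.*

(1) *For $s\ge1$, $M>0$ and $0<\delta<1$ there is $c>0$ such that, for large $n$ and every rule, some $h_0\in\mathcal C^s(M)$ satisfies*

$$P\{L_n(\check\lambda)-L_n^*\ge cn^{-2s/(2s+1)}\}\ge1-\delta .$$

*If $s\ge r$, these functions can be chosen so that $nL_n^*\asymp\kappa$.*

(2) *Let $\omega$ be positive and nondecreasing on $(0,1]$, with $\omega(t)/t\to\infty$ as $t\downarrow0$. For every rule there is a fixed $h_0$ such that*

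$$|h_0^{(m)}(t)-h_0^{(m)}(u)|\le\omega(|t-u|)\quad(t\ne u),\qquad nL_n^*\to\infty,$$

*and $L_n(\check\lambda)/L_n^*\to\infty$ in probability along a subsequence.*

**Proof.** See Appendix G.

For bounded $p$, the rates in Theorem 2 and Corollary 2 are therefore optimal in the minimax sense. Theorems 1 and 3 also give an exact threshold. Let $\omega$ be a concave modulus of continuity, and consider the functions, other than polynomials of degree at most $m$, whose $m$th derivative has modulus at most $\omega$. A rule efficient against all knot sets for each of these functions exists **if and only if** $\omega(t)=O(t)$. In particular, the $m$-fold differentiability assumed by Shi and Tsai is insufficient once their summability condition is removed.

## 5. Discussion

For a smooth nonparametric component and a regular design, searching over all knot positions need cost nothing to first order. The unavoidable excess risk has the order of the minimax estimation risk over the smoothness class.

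Our hypotheses are not all weaker than those of Shi and Tsai. Besides additional smoothness, Theorem 1 uses Assumptions 2 and 3, and the pilot needs access to the true explanatory variables. The results concern selection among splines of a prescribed degree. Under Theorem 1 the pilot itself has loss $o_p(L_n^*)$; at the smoothness threshold this is the pointwise superefficiency described by Brown et al. (1997). By Theorem 3(1) with $s=r$, efficiency cannot be uniform there.

We make no claim about the cost of minimizing PCP over all knot sets. By (3.1), a search that comes within a factor $1+o_p(1)$ of the minimum remains efficient. A stepwise search is efficient relative to the models it visits.

## Appendix A. Properties of the pilot spaces

The definition of $V_N$ gives

$$\|(I-P_N)g\|^2\le nN^{-2D}\int_0^1(g^{(D)})^2,\qquad \Omega(v)\le N^{2D}\|v\|^2/n\quad(v\in V_N). \tag{A.1}$$

*Dimension.* Cut $[0,1]$ at $j/N$ and at $T_{(\lceil jn/N\rceil)}$, $1\le j<N$, making the cells closed on the left. There are at most $2N$ cells. Each has length at most $1/N$ and contains at most $n/N$ design points apart from those at its left endpoint.

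Let $g$ attain $\Omega(v)$ for $v\in V_N$. On each cell $I$, let $\pi$ be its Taylor polynomial of degree $D-1$ at the left endpoint. Cauchy–Schwarz gives $|g-\pi|^2\le\frac13N^{1-2D}\int_I(g^{(D)})^2$ there. Hence $\|v-\pi\|^2\le\|v\|^2/3$. No nonzero element of $V_N$ is therefore orthogonal to all these piecewise polynomials, and

$$\dim V_N\le2DN. \tag{A.2}$$

*Approximation.* Divide $[0,1]$ into $N$ equal cells. Suppose that an extension of $h$ is within $a_I$ of a polynomial of degree less than $D$ on the threefold enlargement of each cell $I$. Convolve it, at bandwidth $1/N$, with a smooth kernel supported in $[-1,1]$ that reproduces those polynomials. The result $h_N$ satisfies $|h-h_N|\le Ca_I$ and $|h_N^{(D)}|\le CN^Da_I$ on $I$. By (A.1),

$$\|(I-P_N)h\|^2\le C\sum_I\{n(I)+n/N\}a_I^2. \tag{A.3}$$

Write $b(N)=\|(I-P_N)h_0\|$. If $h_0\in\mathcal C^s(M)$ with $s\le D$, extend it by its Taylor polynomials of degree $\ell$ at the endpoints. We may take $a_I=CN^{-s}$, so for every design

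$$b(N)\le C\sqrt n\,N^{-s}. \tag{A.4}$$

If $u^{(r)}\in L_2$, extend $u$ so that $u^{(r)}=0$ outside $[0,1]$. We may take $a_I^2$ to be $CN^{1-2r}$ times the integral of $(u^{(r)})^2$ over the enlarged cell. Under Assumption 3, (A.3) gives $\|(I-P_N)u\|\le C\sqrt nN^{-r}\|u^{(r)}\|_{L_2}$ for $N\le\kappa$.

The function in Theorem 1 is a polynomial plus such a $u$, with $\|u^{(r)}\|_{L_2}$ arbitrarily small. Apply (A.1) to the polynomial and use $D>r$. We obtain

$$b(N)\le\eta(N)\sqrt n\,N^{-r}\qquad(N\le\kappa), \tag{A.5}$$

where $\eta(N)\downarrow0$ and $\eta$ does not depend on $n$.

*The norm $\|\cdot\|_*$.* We prove that, for every design and $n\ge2$,

$$\|v\|_*\le C\sqrt{N+\log n}\,\|v\|\qquad(v\in V_N), \tag{A.6}$$

and that every piecewise polynomial $g$ with $k$ pieces of degree at most $D$ satisfies

$$\|g\|_*\le C\sqrt{k\log n}\,\|g\|. \tag{A.7}$$

The crossing estimate below is related to the lemma on roots of smooth functions of Colombini et al. (1983).

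Normalize a function $g$ so that $\|g\|^2=n$. Then $|g(T_i)|\le\sqrt n$. Suppose that $\{g>y\}$ is a union of at most $\nu(y)$ disjoint intervals and contains $n_y$ design points. Its indicator has $\|\cdot\|_*$-norm at most $\sqrt{\nu(y)n_y}$. Also,

$$\int_0^\infty(1+y)n_y\,dy=\sum_i\{g_+(T_i)+g_+(T_i)^2/2\}\le3n/2 .$$

Writing $g_+$ as the integral of these indicators and applying Cauchy–Schwarz, we find

$$\|g_+\|_*^2\le\frac{3n}2\int_0^{\sqrt n}\frac{\nu(y)}{1+y}\,dy. \tag{A.8}$$

The same argument applies to $g_-$. For a piecewise polynomial we can take $\nu(y)=Ck$, proving (A.7).

For (A.6), let $g$ attain $\Omega(v)$. Our normalization and (A.1) give $\int|g^{(D)}|\le N^D$. Take $\nu(y)=1+\#\{t:g(t)=y\}$. The area formula gives

$$\int_0^z\nu(y)\,dy\le z+\int_{\{|g|\le z\}}|g'|.$$

Put $K=\lceil Nz^{-1/D}\rceil$. Split $[0,1]$ into at most $2K$ intervals with $|I|\le1/K$ and $\int_I|g^{(D)}|\le N^D/K$. On each, the Taylor polynomial $\pi$ of degree $D-1$ satisfies

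$$\sup_I|g-\pi|\le\int_I|g'-\pi'|\le(N/K)^D\le z.$$

Therefore

$$\int_{I\cap\{|g|\le z\}}|g'|\le z+\int_{\{|\pi|\le2z\}}|\pi'|\le4Dz.$$

It follows that $\int_0^z\nu\le Cz(1+Nz^{-1/D})$. Taking $z=2^j$, we bound the integral in (A.8) by

$$C\sum_{j=0}^{\lceil\log_2\sqrt n\rceil}(1+N2^{-j/D})\le C(N+\log n).$$

This proves (A.6).

*Separation from $X$.* Under Assumption 2, for large $n$,

$$\|X\gamma\|+\|g\|\le C\|X\gamma+g\| \tag{A.9}$$

whenever $g\in V_N$ with $N\le n^{1/3}$, or $g$ is as in (A.7) with $k\le n^{1/3}$.

In both cases $\|g\|_*\le n^{1/5}\|g\|$. We use Maurey's sampling argument (Pisier, 1981). For $g\neq0$, the vector $g/\|g\|_*$ is a convex combination of the unit vectors $\pm1_J/\sqrt{n(J)}$. The average of $K=\lfloor\sqrt n/3\rfloor$ independent draws from this combination has mean squared error at most $1/K$. Thus some step function with at most $2K+1\le\sqrt n$ pieces lies within $\|g\|_*/\sqrt K=o(1)\|g\|$ of $g$. Assumption 2 yields

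$$c\|X\gamma\|\le\|X\gamma+g\|+o(1)\|g\|.$$

Together with $\|g\|\le\|X\gamma+g\|+\|X\gamma\|$, this proves (A.9).

## Appendix B. The accuracy of the pilot

Suppose that Assumption 1 holds and $p\le n^{1/3}$. Let $N_0\le n^{1/3}$ be nonrandom powers of two with $N_0\to\infty$ and $b(N_0)^2\le CN_0$. Put $\Delta=\tilde\mu-\mu$ and $N'=\max(\hat N,N_0)$. We show that

$$\|\Delta\|^2+N'+\|\bar P_{N'}\varepsilon\|^2=O_p(N_0+p),\qquad \tilde\sigma^2-\sigma_0^2=O_p(n^{-1/3}). \tag{B.1}$$

A projection $A$ of rank at most $k$, where $k\ge1$, satisfies

$$E|\varepsilon'A\varepsilon-\sigma_0^2\operatorname{tr}A|^{3/2}\le Ck. \tag{B.2}$$

Indeed, the off-diagonal part has variance at most $2\sigma_0^4k$. For the diagonal part use $\sum A_{ii}^{3/2}\le k$ and the inequality $E|\sum Z_i|^{3/2}\le2\sum E|Z_i|^{3/2}$ for independent centred variables (von Bahr and Esseen, 1965).

Let $P_X$ project onto $\operatorname{col}(X)$, and apply (B.2) to $\bar P_N-P_X$. By (A.2) and a union bound over powers of two, with probability $1-O(N_0^{-1/2})$,

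$$\|\bar P_N\varepsilon\|^2\le\|P_X\varepsilon\|^2+3D\sigma_0^2N\quad\text{for all candidate }N\ge N_0. \tag{B.3}$$

Every $\|(I-\bar P_N)Y\|$ is at least the distance from $\varepsilon$ to the span of $\mu$, $X$ and the largest candidate $V_N$. This span has dimension $O(n^{1/3})$. With probability tending to one, all the residual sums of squares therefore exceed $3n\sigma_0^2/4$, while the one at $N_0$ is at most $(\|\varepsilon\|+b(N_0))^2\le2n\sigma_0^2$.

Put $\Delta_0=\bar P_{N_0}\mu-\mu$, so that $\|\Delta_0\|\le b(N_0)$. On these events, the definition of $\hat N$ implies

$$\|\varepsilon-\Delta\|^2+12D\sigma_0^2\hat N\le\|\varepsilon-\Delta_0\|^2+CN_0.$$

Since $\Delta-\Delta_0$ lies in the range of $\bar P_{N'}$,

$$2\varepsilon'(\Delta-\Delta_0)\le\tfrac12\|\Delta\|^2+\|\Delta_0\|^2+3\|\bar P_{N'}\varepsilon\|^2.$$

Combining these inequalities with (B.3) gives

$$\tfrac12\|\Delta\|^2+3D\sigma_0^2\hat N\le CN_0+3\|P_X\varepsilon\|^2=O_p(N_0+p).$$

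This proves the first assertion of (B.1). The second follows from $n\tilde\sigma^2=\|\varepsilon-\Delta\|^2$, the bound $\|\Delta\|=O_p(n^{1/6})$, and (B.2) with $A=I$.

## Appendix C. The size of the optimal risk

Under Assumptions 2 and 3, every fixed $h_0=h_1+h_2\in\mathcal H$ satisfies

$$\inf_{\lambda\in\bar\Lambda}nL_n(\lambda)\ge c\kappa\quad\text{for large }n. \tag{C.1}$$

Let $\rho=dh_1^{(m)}$, and let $\phi$ be the density of its absolutely continuous part. For a dyadic cell $I$ put

$$c_I=\rho(I)/|I|,\qquad v(I)=|\rho-c_I\,dt|(I)\le2|\rho|(I).$$

On $I$, the function $h_1$ is within $|I|^mv(I)$ of $c_It^r/r!$ plus a polynomial of degree at most $m$. For almost every $t$, Lebesgue's differentiation theorem gives $c_I\to\phi(t)$ and $v(I)/|I|\to0$ as $I$ shrinks to $t$.

*Step 1.* We use the adaptive subdivision of Birman and Solomjak (1967). For an integer $j$, bisect cells as long as $|I|^mv(I)>2^{-jr}$. A cell split at level $j+i$ has $v(I)/|I|>2^{ir}$. The number of such cells is at most $2^j\min(2^i,C2^{-im})$, and it is $o(2^j)$ for each fixed $i\in\mathbb Z$. By dominated convergence, the final partition has $o(2^j)$ cells.

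Let $2^j/\kappa\to\infty$ sufficiently slowly, and add the finitely many break points of $h_2$. Since $n=\kappa^{2r+1}$, we obtain a piecewise polynomial $\pi_n$ of degree at most $r$ with

$$o(\kappa)\text{ pieces},\qquad\|h_0-\pi_n\|^2=o(\kappa). \tag{C.2}$$

*Step 2.* Consider the dyadic level with $(2r+1)/\kappa\le|I|<2(2r+1)/\kappa$. Divide a cell into $2r+1$ equal parts. Given a monic polynomial of degree $r$, one of the $r+1$ alternate parts is at distance at least $|I|/(4r+2)$ from all its roots. By Assumption 3, the sum of squares of the polynomial over the design points in $I$ is at least $cn|I|^{2r+1}\ge c$.

Since $\phi$ is not almost everywhere zero, at least $c\kappa$ cells at this level have $|c_I|\ge c$, have $v(I)/|I|=o(1)$ uniformly, and contain no break point of $h_2$. If a spline $S$ of degree $m$ has no knot inside such a cell, that cell contributes at least a positive constant to $\|h_0-S\|^2$. Hence every spline with $k$ knots satisfies

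$$\|h_0-S\|^2+k\ge c\kappa. \tag{C.3}$$

*Step 3.* To prove (C.1), it suffices to consider $d(\lambda)\le\kappa$. Write $(I-H(\lambda))\mu=h_0-S+X\gamma$, where $S$ has at most $d(\lambda)$ knots. Apply (A.9) to $\pi_n-S$, which has $O(\kappa)=o(n^{1/3})$ pieces. By (C.2),

$$\|h_0-S\|\le C\|(I-H(\lambda))\mu\|+o(\sqrt\kappa).$$

Now (C.3) gives $c\kappa\le CnL_n(\lambda)+o(\kappa)$ uniformly in $\lambda$, as required.

## Appendix D. The proofs of Theorem 1 and Corollary 1

*Part (1).* Put $\delta_n=\max\{\kappa^{-1/4},\eta(\lfloor\sqrt\kappa\rfloor)^{2/(2r+1)}\}$, and let $N_0$ be the power of two in $[\delta_n\kappa,2\delta_n\kappa)$. Then $N_0=o(\kappa)$, and (A.5) gives $b(N_0)^2\le N_0$. By (B.1),

$$\|\Delta\|^2=o_p(\kappa),\qquad\tilde\sigma^2/\sigma_0^2\to1\text{ in probability}. \tag{D.1}$$

Define

$$R(\lambda;u,a)=\|(I-H(\lambda))u\|^2+a\,d(\lambda).$$

Its square root is 1-Lipschitz in $u$. Changing $a$ from $\sigma_0^2$ to $\tilde\sigma^2$ multiplies $R$ by a factor between $1$ and $\tilde\sigma^2/\sigma_0^2$. Thus (C.1) and (D.1) imply (3.1), and efficiency on any subfamily follows.

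*Part (2).* For each candidate $N$, let $\hat\lambda_N$ be the selection made from the pilot $\bar P_NY$. Write $H_N$ and $d_N$ for its projection and rank. Let $W_N$ be the span of $\mu$, $X$ and $V_N$, with dimension $w_N$, and let $Q_N$ project onto $W_N^\perp$. Put $\xi_N=Q_N\varepsilon$.

The pilot and its residual sum of squares depend only on $\varepsilon-\xi_N$ and $\|\xi_N\|$. By normality, $u_N=\xi_N/\|\xi_N\|$ is uniform on the unit sphere of $W_N^\perp$ and independent of $\hat\lambda_N$. Conditionally on $\hat\lambda_N$, the variable $(n-w_N)\|H_Nu_N\|^2$ has mean $\operatorname{tr}(H_NQ_N)\in[d_N-w_N,d_N]$ and variance at most $2d_N$.

There are $O(\log n)$ candidate values of $N$. Chebyshev's inequality shows that, with probability tending to one,

$$\big|(n-w_N)\|H_Nu_N\|^2-d_N\big|\le w_N+\sqrt{d_N}\log n$$

for all of them. Also $\|\xi_N\|^2/(n-w_N)\to\sigma_0^2$ in probability, uniformly in $N$.

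At $N=\hat N$, (B.1) gives $w_N=o_p(\kappa)$. It also gives $\|\varepsilon-\xi_N\|^2=o_p(\kappa)$, because the extra direction supplied by $\mu$ contributes only $O_p(\log n)$ when summed over all $N$. Since $nL_n(\hat\lambda)\ge\max\{c\kappa,\sigma_0^2d(\hat\lambda)\}$, we conclude that

$$nU_n(\hat\lambda)-nL_n(\hat\lambda)=\|H(\hat\lambda)\varepsilon\|^2-\sigma_0^2d(\hat\lambda)=o_p\{nL_n(\hat\lambda)\}.$$

Part (1) completes the proof.

*Corollary 1.* We use Corollary 1 of Baraud et al. (2009) in the following form. Let the errors be normal and $n\ge14$. Let linear spaces $S$ have nonnegative weights $w_S$ with $\max(\dim S,w_S)\le n/2$. Their penalized least squares estimator, which does not use $\sigma_0$, satisfies

$$E\|\tilde\mu-\mu\|^2\le C\Big[\inf_S\{\operatorname{dist}^2(\mu,S)+\sigma_0^2\max(\dim S,w_S)\}+\sigma_0^2\sum_S(1+\dim S)e^{-w_S}\Big].$$

Take a recursive dyadic partition with $k$ cells and make $l$ further cuts between design points, where $k+l\le n^{1/3}$. Let $S$ be the sum of $\operatorname{col}(X)$ and the piecewise polynomials of degree at most $r$ on this partition. Give it weight $3k+(2l+1)\log n$. Use the resulting estimator as the pilot, again with $\tilde\sigma^2=\|Y-\tilde\mu\|^2/n$.

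There are at most $4^kn^l$ spaces for each $(k,l)$, so the last sum is bounded. The construction of (C.2) has $k=o(\kappa)$ and $l=O(1)$. Hence $E\|\tilde\mu-\mu\|^2=o(\kappa)$. Thus (D.1) holds, and the proof of part (1) applies.

## Appendix E. The proofs of the Lemma and Theorem 2

*The Lemma.* Suppose that $\lambda$ minimizes $R(\cdot\,;u,a)$ to within $1/n$, where $0\le a\le\bar\sigma^2$, and let $e=(I-H(\lambda))u$. Suppose that a larger candidate contains a nonzero vector $w$ and has rank at most $d(\lambda)+j$. It contains $H(\lambda)u+tw$ for every real $t$, so its squared residual norm is at most $\|e\|^2-(e'w)^2/\|w\|^2$. Therefore

$$(e'w)^2\le(aj+1/n)\|w\|^2\le\bar\sigma^2(j+1)\|w\|^2.$$

By completeness and (2.2), we may take $w=1_J$ with $j=2r$, or $w=X\gamma$ with $j=p$. It follows that

$$|e'\Delta|\le\bar\sigma\big\{\sqrt{2r+1}\,\|g\|_*+\sqrt{p+1}\,\|X\gamma\|\big\}. \tag{E.1}$$

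This applies to both $\tilde e=(I-H(\hat\lambda))\tilde\mu$ and $e^*=(I-H(\lambda^*))\mu$. Expanding squares gives

$$\begin{aligned}
nL_n(\hat\lambda)&\le\mathrm{PCP}(\hat\lambda)-2\tilde e'\Delta+\|\Delta\|^2+(\sigma_0^2-\tilde\sigma^2)d(\hat\lambda),\\
\mathrm{PCP}(\lambda^*)&\le nL_n(\lambda^*)+2(e^*)'\Delta+\|\Delta\|^2+(\tilde\sigma^2-\sigma_0^2)d(\lambda^*).
\end{aligned}$$

Combine these with $\mathrm{PCP}(\hat\lambda)\le\mathrm{PCP}(\lambda^*)+1/n$ and (E.1) to obtain (3.2).

*Theorem 2.* Let $N_0$ be the largest power of two not exceeding $n^{1/(2s+1)}$. By (A.4), Appendix B applies. Write

$$\Delta=X\gamma+v-(I-P_{N_0})h_0,\qquad v\in V_{N'}.$$

By (B.1) and (A.9), $\|X\gamma\|+\|v\|=O_p(\sqrt{N_0+p})$. Since $N_0\ge\log n$ eventually, (A.6) gives $\|v\|_*=O_p(N_0+p)$.

The spaces $V_N$ increase and eventually equal $\mathcal F$, so

$$(I-P_{N_0})h_0=\sum_{j\ge0}(P_{2^{j+1}N_0}-P_{2^jN_0})h_0.$$

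By (A.4) and (A.6), its $\|\cdot\|_*$-norm is at most

$$C\sqrt n\sum_{j\ge0}(2^jN_0)^{1/2-s}=O(N_0).$$

The first line on the right of (3.2) is therefore $O_p(N_0+p)$.

Functions in $\mathcal C^s(M)$ have a common Lipschitz constant. Approximation by a step function with $\lceil n^{1/3}\rceil$ pieces, together with (2.2), gives $nL_n^*=O(n^{1/3})$. Hence $d(\lambda^*)=O(n^{1/3})$. Also $\mathrm{PCP}(\lambda^*)=O_p(n^{1/3})$, so $d(\hat\lambda)=O_p(n^{1/3})$. By (B.1), the variance term in (3.2) is $O_p(1)$.

All these bounds are uniform in $\beta_0$ and $h_0$. Division by $n$ proves (3.3).

## Appendix F. The proof of the Proposition

Divide the observations into $\lfloor n/(r+1)\rfloor$ disjoint runs of $r+1$ consecutive points. The $r$th differences of $Y$ on these runs are independent normal variables with a common positive variance. For each fixed $B$, with probability tending to one, at least $c_Bn$ of them exceed $2^rB$ in absolute value.

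A candidate has at most $d_n=o(n)$ nonredundant knots, so its fitted spline is a polynomial on one of these runs. Its $r$th difference vanishes there. Thus every candidate has a residual $e$ with $|e_i|>B$ for some $i$. With probability tending to one, we also have $\|e\|^2\le\|Y\|^2\le Cn$ for all candidates.

If $d(\lambda)\le d_n-2r$, then (2.2) allows us to add the indicator of $T_i$. This lowers $n\log\|e\|^2$ by at least $ne_i^2/\|e\|^2\ge B^2/C$, and raises either penalty by at most $4r+o(1)$. For large $B$, the model cannot be within one of the minimum.

Finally, if $h_0^{(m)}$ is Lipschitz, $k$ equally spaced knots give uniform approximation error $O(k^{-r})$ (Schumaker, 1981, Corollary 6.21). Taking $k=\lceil\kappa\rceil$ gives $nL_n^*=O(\kappa)$ and proves the last assertion.

## Appendix G. The proof of Theorem 3

We hide small bumps at random positions, using a sparse prior in the manner of Donoho and Johnstone (1994).

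*The common construction.* Fix a smooth $\psi$ with compact support in $(0,1)$ and $\int\psi^2=1$. Let $2c_0>0$ be its squared $L_2[0,1]$ distance from the polynomials of degree at most $m$. Let $N$ be even, with $N\to\infty$ and $N=o(n)$. For a constant $G$ and $z_b\in\{0,1\}$, put

$$g_z(t)=\sqrt{GN/n}\sum_{N/2<b\le N}z_b\,\psi(Nt-b+1).$$

Call the cell $((b-1)/N,b/N)$ active if $z_b=1$. By convergence of Riemann sums, for large $n$ each bump has squared norm at most $2G$. Its squared distance from the polynomials of degree at most $m$, over the design points of its cell, is at least $c_0G$.

For large $k$, Schoenberg's spline approximation to $\psi$ has at most $k$ knots, support in $(0,1)$, and uniform error at most $C/k$. Take $k=\lceil G^{1/3}\rceil$, with $G$ large. There is then a spline $S_z$, vanishing on $[0,1/2]$, such that

$$\|g_z-S_z\|^2+\#\{\text{knots of }S_z\}\le C_1G^{1/3}\sum_bz_b, \tag{G.1}$$

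where $C_1$ does not depend on $G$.

Apply a rule to $Y=f+g_z+\varepsilon$, where $f$ is any given function, and delete redundant knots. Let $\mathcal S$ be the set of cells with $b>N/2$ that contain a selected knot. Put

$$A=|\mathcal S|+c_0G\sum_{b\notin\mathcal S}z_b.$$

**Claim.** *Given $B>0$ and $0<\delta<1$, there are $G,a>0$ such that, for large $n$, every rule and every $f$ admit a $z$ for which the left side of (G.1) is at most $aN$ and $P(A\ge BaN)\ge1-\delta$.*

To prove this, choose $G$ with $c_0G^{2/3}\ge8BC_1$. Let the $z_b$ be independent Bernoulli variables with mean $\theta\le1/2$, and put $L=\theta N/2$. Let $\ell_b$ be the likelihood ratio for the bump in cell $b$, and let $q_b=P(z_b=1\mid Y)$. Then $q_b\le2\theta\ell_b$, so

$$Eq_b^2=\theta E(q_b\mid z_b=1)\le2\theta^2e^{2G}.$$

Conditioning on $Y$ and using Cauchy–Schwarz gives

$$E\Big[1\{|\mathcal S|\le c_0GL\}\sum_{b\in\mathcal S}z_b\Big]\le L\sqrt{2c_0G\theta e^{2G}}.$$

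Choose $\theta$ so that this is at most $\delta L/8$. By Markov's inequality and the law of large numbers, with probability at least $1-\delta$ for large $n$, both of the following hold:

- $L/2\le\sum z_b\le2L$;
- either $|\mathcal S|>c_0GL$ or $\sum_{b\in\mathcal S}z_b\le L/4$.

On this event $A\ge c_0GL/4$. Put $a=C_1G^{1/3}\theta$. The right side of (G.1) is then at most $aN$, and $A\ge BaN$. Some fixed $z$ gives the event conditional probability at least $1-\delta$, which proves the claim.

*Part (1).* Take a smooth nonzero $f\in\mathcal C^s(M/2)$ supported in $(0,1/2)$. Define

$$R_0=\inf_S\Big\{\sum_{T_i\le1/2}(f(T_i)-S(T_i))^2+\#\{\text{knots of }S\}\Big\},$$

over splines with knots in $(0,1/2)$. By Section 2.2, $r$ further knots make any such spline vanish at all design points beyond $1/2$, without changing it at the others. Applying (C.1) to $f$ therefore gives $R_0\ge c\kappa-2r$. Equally spaced knots give $R_0=O(\kappa)$.

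Use the claim with $B=3$ and $N\sim c_1n^{1/(2s+1)}$. The Hölder norm of $g_z$ is at most $C\sqrt{G/n}\,N^{s+1/2}$. For small $c_1$, it follows that $h_0=f+g_z\in\mathcal C^s(M)$. Treating the two halves of the interval separately gives

$$R_0\le nL_n^*\le R_0+aN+2r,\qquad nL_n(\check\lambda)\ge R_0+A.$$

With probability at least $1-\delta$, we thus have $n\{L_n(\check\lambda)-L_n^*\}\ge2aN-2r$. If $s\ge r$, then $N=O(\kappa)$ and $nL_n^*\asymp\kappa$.

*Part (2).* Choose a smooth nonzero $f_0$ supported in $(0,1/2)$ whose $m$th derivative has modulus at most $\omega/2$. Put $n_0=1$. We construct smooth functions $f_j$ and increasing sample sizes $n_j$ recursively.

Given $f=f_{j-1}$, apply the claim with $B=j$ and $\delta=1/(j+1)$. With equally spaced knots, $f$ has a spline approximation whose squared error plus dimension is at most $C_f\kappa$. Take $N\sim K\kappa$. In each cell, the Taylor polynomial of $f$ of degree $m$ has squared error at most $C_f'K^{-2r-1}$. Choose the constant $K$ so large that this is at most $c_0G/4$ and that $aN\ge C_f\kappa$.

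For the mean $f+g_z$, joining the knots used for $f$ and for $g_z$ gives $nL_n^*\le4aN$. Each active cell without a selected knot contributes at least $c_0G/4$ to the squared bias, so $nL_n(\check\lambda)\ge A/4$. Hence

$$P\{L_n(\check\lambda)/L_n^*\ge j/16\}\ge1-1/(j+1). \tag{G.2}$$

For a constant $C_j$ independent of $n$ and $z$, we have $|g_z^{(r)}|\le C_j$ and $|g_z^{(i)}|\le C_j/N$ for $i\le m$. The modulus of $g_z^{(m)}$ at $t$ is therefore at most $2C_j\min(t,1/N)$. Moreover,

$$\sup_{0<t\le1}\frac{\min(t,1/N)}{\omega(t)}\le\sup_{0<t\le1/N}\frac t{\omega(t)}\longrightarrow0.$$

Choose $n=n_j>n_{j-1}$ so large that this modulus is at most $2^{-j-1}\omega$, and that the $C^m$ norm of $g_z$ is at most $2^{-j}/n_{j-1}$. Set $f_j=f_{j-1}+g_z$.

The functions $f_j$ converge in $C^m$ to a function $h_0$ with the required modulus. Since $h_0=f_0$ on $[0,1/2]$, the lower bound for $R_0$ gives $nL_n^*\to\infty$.

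At sample size $n_j$ we have $\|h_0-f_j\|\le n_j^{-1/2}$. The total variation distance between the two distributions of $Y$ therefore tends to zero. Every $\sqrt{nL_n(\lambda)}$ is at least one and changes by at most $n_j^{-1/2}$ when $f_j$ is replaced by $h_0$. By (G.2), the risk ratio under $h_0$ tends to infinity in probability along $(n_j)$.

## References

Agarwal, G.G., Studden, W.J., 1980. Asymptotic integrated mean square error using least squares and bias minimizing splines. Ann. Statist. 8, 1307–1325.

Baraud, Y., 2000. Model selection for regression on a fixed design. Probab. Theory Related Fields 117, 467–493.

Baraud, Y., Giraud, C., Huet, S., 2009. Gaussian model selection with an unknown variance. Ann. Statist. 37, 630–672.

Barrow, D.L., Smith, P.W., 1978. Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. Quart. Appl. Math. 36, 293–304.

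Birgé, L., Massart, P., 2007. Minimal penalties for Gaussian model selection. Probab. Theory Related Fields 138, 33–73.

Birman, M.S., Solomjak, M.Z., 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. Math. USSR-Sb. 2, 295–317.

Boysen, L., Kempe, A., Liebscher, V., Munk, A., Wittich, O., 2009. Consistencies and rates of convergence of jump-penalized least squares estimators. Ann. Statist. 37, 157–183.

Brown, L.D., Low, M.G., Zhao, L.H., 1997. Superefficiency in nonparametric function estimation. Ann. Statist. 25, 2607–2625.

Colombini, F., Jannelli, E., Spagnolo, S., 1983. Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. Ann. Scuola Norm. Sup. Pisa 10, 291–312.

Davies, P.L., Kovac, A., 2001. Local extremes, runs, strings and multiresolution. Ann. Statist. 29, 1–65.

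Demmler, A., Reinsch, C., 1975. Oscillation matrices with spline smoothing. Numer. Math. 24, 375–382.

Donoho, D.L., Johnstone, I.M., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425–455.

Härdle, W., Hall, P., Marron, J.S., 1992. Regression smoothing parameters that are not far from their optimum. J. Amer. Statist. Assoc. 87, 227–233.

Hurvich, C.M., Tsai, C.L., 1995. Relative rates of convergence for efficient model selection criteria in linear regression. Biometrika 82, 418–425.

Kogure, A., 1987. Asymptotically optimal cells for a histogram. Ann. Statist. 15, 1023–1030.

Li, K.C., 1987. Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. Ann. Statist. 15, 958–975.

Mammen, E., van de Geer, S., 1997. Locally adaptive regression splines. Ann. Statist. 25, 387–413.

Paul, D., Bair, E., Hastie, T., Tibshirani, R., 2008. "Preconditioning" for feature selection and regression in high-dimensional problems. Ann. Statist. 36, 1595–1618.

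Peng, J., 2025. Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Pisier, G., 1981. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exp. 5.

Schumaker, L.L., 1981. Spline Functions: Basic Theory. Wiley, New York.

Shao, J., 1997. An asymptotic theory for linear model selection. Statistica Sinica 7, 221–242.

Shi, P., Tsai, C.L., 1999. Semiparametric regression model selections. J. Statist. Plann. Inference 77, 119–139.

Shibata, R., 1981. An optimal selection of regression variables. Biometrika 68, 45–54.

von Bahr, B., Esseen, C.-G., 1965. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist. 36, 299–303.
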